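\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\Ask}{\mathsf{Ask}}
\newcommand{\Spawn}{\mathsf{Spawn}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\Rej}{\mathit{Rej}}
\newcommand{\Psim}{P_{\mathrm{sim}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\SetKwProg{Proc}{procedure}{}{}

\title{Computing Finite Simulation Cores\\ with Polynomially Many Symbolic Operations}
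\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of computing the core of a symbolically represented transition system, that is, the smallest system that is simulation equivalent to it. We give an algorithm that, whenever the core is finite, converges to it after $O(|L|N^4+kN^2)$ operations on sets of states. Here $N$ is the number of states of the core, $L$ is the finite set of labels and $k$ is the number of atomic propositions. The bound holds even if infinitely many simulation blocks are reachable, and gives a counterpart for simulation of the online minimization theorem of Lee and Yannakakis. Convergence cannot be detected in general. The algorithm does stop if it is given a bound on $N$, or if sets can be tested for equality and the simulation partition is finite. Polynomial bounds also hold for alternating simulation on turn-based games and for completed, ready and nested simulation. In contrast, for trace equivalence and the standard decorated trace equivalences, every algorithm restricted to the usual symbolic operations needs $2^{\Omega(N)}$ of them.
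\end{abstract}

\section{Introduction}

Let $G$ be a labeled transition system, finite or infinite, that is available only through operations on \emph{regions}, i.e., symbolically represented sets of states. We ask how many such operations it takes to build the smallest system equivalent to $G$. For bisimilarity, Lee and Yannakakis~\cite{LY} proved in 1992 that a number quadratic in the size of the \emph{output} is enough, however large $G$ is. Ganty, Manini and Ranzato~\cite{GMR,GMRj} took up the corresponding question for simulation, which can give much smaller systems. They proved that the reachable blocks of the simulation partition are not computable, even when that partition has two blocks. They also gave algorithms for the reachable principals of the simulation preorder, and asked in~\cite{GMR} for bounds on the number of region operations in the style of Lee and Yannakakis.

The direct route to the smallest simulation equivalent system, which we call the \emph{core}, is to compute the reachable blocks and then discard each successor that is simulated by a sibling~\cite{BG}. This route cannot give a bound in terms of the output, since a system with a one-state core may have infinitely many reachable blocks. We show that the core can be explored directly, without ever computing the blocks that would be discarded.

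\paragraph{Contributions.}
We assume finitely many labels and atomic propositions, and we count each region operation as one step. Section~\ref{sec:problem} states the problem and two limits on what can be achieved. First, no algorithm stops on all systems with a finite core. Second, for trace, failures, readiness, possible futures and related equivalences, the number of symbolic operations must be exponential in the size of the smallest equivalent system (Theorem~\ref{thm:lower}).

Section~\ref{sec:probes} introduces \emph{probes}, which replace the concrete reachable states used by earlier algorithms. A probe answers questions by means of region operations on $G$, yet its answers are always those of some state of the unknown core.

Section~\ref{sec:algo} contains our main result (Theorem~\ref{thm:main}). If the core is finite, with $N$ states, labels $L$ and $k$ atomic propositions, then our algorithm converges to it after $O(|L|N^4+kN^2)$ operations. For ordinary simulation it uses only predecessors, unions, intersections and membership tests for the initial state. Given a bound $n\geq N$, it stops after a number of operations polynomial in $n$, $|L|$ and $k$. Given instead an equality test on regions, it stops whenever the simulation partition is finite, and whenever Algorithm~1 or~2 of~\cite{GMR} terminates. It then also returns the exact blocks and principals of the states of the core (Theorem~\ref{thm:stop}). In this second mode, the time of stopping depends on $G$ and not only on $N$.

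The main result covers alternating simulation on turn-based games, and Theorem~\ref{thm:spectrum} derives polynomial bounds for completed, ready and nested simulation. Thus, among the standard semantics of the linear time--branching time spectrum~\cite{vG}, those based on simulation admit polynomial online minimization, and those based on traces do not.

\paragraph{Applications.}
The core of a Kripke structure satisfies the same $\forall$CTL$^*$ formulas as the structure itself~\cite{BG}, so it can replace that structure in model checking. Minimization modulo alternating simulation plays the same role in controller synthesis~\cite{AHKV,GMM}. Apart from the optional equality test, our algorithm only needs to know whether the initial state satisfies certain negation-free modal formulas, which have polynomial size when subformulas are shared. It can therefore run on top of any model checker for such formulas. We make no claim about the cost of an individual operation, which depends on the representation.

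\paragraph{Related Work.}
The closest works are~\cite{LY} and~\cite{GMR,GMRj}. From the former we take the cost measure and the idea of keeping one representative per block. That algorithm, too, may reach its final answer without being able to detect it. The latter compute all reachable principals, which is more than we compute and may be an infinite object when the core is finite. Earlier symbolic algorithms~\cite{HHK,HMR} compute the entire simulation partition.

Bustan and Grumberg~\cite{BG} proved that finite Kripke structures have unique cores, and Ku\v{c}era and Mayr~\cite{KM} used the removal of non-maximal transitions for infinite systems. Minimization of explicitly given finite systems has since been studied for alternating simulation~\cite{GMM} and for weak and coupled simulation~\cite{CW}. We work with the covariant-contravariant simulations of F\'abregas, de Frutos-Escrig and Palomino~\cite{FFP}. Our terms $U_j$ are bounded-depth versions of the characteristic formulas in~\cite{Aceto}.

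The main loop, which adds a representative when some successor matches none of the known ones, resembles Angluin's algorithm~\cite{Ang87}, but it receives no counterexamples. Probes adapt the familiar search for a relevant variable between a false point and a true point of a monotone function. Our lower bound uses Angluin's adversary that eliminates one candidate per query~\cite{Ang88}. For lower bounds on symbolic graph algorithms, see~\cite{CDHL}. We know of no earlier symbolic algorithm whose number of operations is polynomial in the size of the core.

The longer proofs are given in the appendix.

\section{Background}\label{sec:background}

\paragraph{Systems and Simulations.}
Fix a finite nonempty set of labels $L=L^+\uplus L^-$ and a set $AP$ of $k$ atomic propositions, or \emph{atoms}. A \emph{system} $G=(\Sigma,\iota,\to,\lambda)$ has an arbitrary set $\Sigma$ of states, an initial state $\iota$, transitions ${\to}\subseteq\Sigma\times L\times\Sigma$, and a labeling $\lambda\colon\Sigma\to\wp(AP)$. We write $\post_a$ and $\pre_a$ for the successor and predecessor transformers of the label $a$. States of different systems are compared in their disjoint union.

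For a relation $R$, let $\Phi(R)$ consist of the pairs $(x,y)$ such that $\lambda(x)\subseteq\lambda(y)$ and:
\begin{itemize}
\item for $a\in L^+$, every $x'\in\post_a(x)$ has some $y'\in\post_a(y)$ with $(x',y')\in R$;
\item for $a\in L^-$, every $y'\in\post_a(y)$ has some $x'\in\post_a(x)$ with $(x',y')\in R$.
\end{itemize}
The relation $R$ is a \emph{simulation} if $R\subseteq\Phi(R)$. The greatest simulation is a preorder $\preceq$. Its kernel is denoted by $\simeq$, and the classes of $\simeq$ in $G$ are the \emph{blocks} of the simulation partition $\Psim$. The \emph{principal} of $x$ is $\{y\in\Sigma\mid x\preceq y\}$. Two systems are \emph{equivalent} if their initial states are related by $\simeq$.

Let $x\preceq_0y$ iff $\lambda(x)\subseteq\lambda(y)$, and let ${\preceq_{j+1}}=\Phi(\preceq_j)$. These are decreasing preorders that contain $\preceq$. Their kernels $\simeq_j$ have finitely many classes, because the $\simeq_{j+1}$-class of $x$ is determined by $\lambda(x)$ and by the $\simeq_j$-classes that meet each $\post_a(x)$.

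Ordinary simulation is the case $L^-=\varnothing$. An initial preorder with finitely many principals is obtained by taking its principals as atoms. A set of initial states is handled by a fresh state with freshly labeled transitions into that set. Alternating simulation on turn-based games is obtained by putting the moves of one player in $L^+$ and those of the other in $L^-$.

\paragraph{Terms and Regions.}
\emph{Terms} are given by
\[
\varphi ::= p \mid \bot\mid\top\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid M_a\varphi \qquad (p\in AP,\ a\in L).
\]
For $a\in L^+$, $x\models M_a\varphi$ means that \emph{some} $a$-successor of $x$ satisfies $\varphi$. For $a\in L^-$, it means that \emph{all} of them do. By induction on terms,
\begin{equation}\label{eq:preserve}
x\preceq y\ \text{ and }\ x\models\varphi\quad\text{imply}\quad y\models\varphi .
\end{equation}
The region $\sem\varphi$ is the set of states of $G$ that satisfy $\varphi$. A \emph{positive operation} returns the region of an atom or constant, applies one connective to regions already computed, or tests whether $\iota$ lies in such a region. Terms are stored with shared subterms, together with their regions, so each new connective costs one operation. Positive operations take a constant number of steps in the region algebras of~\cite{GMR}, provided that $\Sigma$ and the atoms are regions and that membership of $\iota$ can be tested.

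\paragraph{Cores.}
A finite system is \emph{reduced} if all its states are reachable, distinct states are inequivalent, and for each label $a$, distinct $a$-successors of a state are $\preceq$-incomparable. The following lemma is due to~\cite{BG} for ordinary simulation.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(a)] From a finite system $F$ one can compute in polynomial time an equivalent reduced system $\red(F)$, with no more states and no more transitions than $F$.
\item[(b)] If a reduced system $C$ is equivalent to $G$, then every state of $C$ is equivalent to a reachable state of $G$.
\item[(c)] Equivalent reduced systems are isomorphic.
\end{enumerate}
\end{lemma}

We say that $G$ \emph{has a finite core} if it is equivalent to some finite system. The equivalent reduced system is then its \emph{core}, and has the fewest states and transitions among all systems equivalent to $G$. We write $N$ for its number of states, and $d$ for the least $j$ such that $\preceq_j$ and $\preceq$ agree on the core. Until they agree, each step removes a pair of distinct states, so $d\leq N^2-N$.

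\section{The Problem of Computing Simulation Cores}\label{sec:problem}

\begin{problem}[\textbf{Online Simulation Minimization}]\label{prob}\ \\
\textsc{Given:} Region operations for a system $G$ that has a finite core.\\
\textsc{Compute:} The core of $G$.
\end{problem}

Call a block of $\Psim$ \emph{essential} if its states are equivalent to a state of the core. By Lemma~\ref{lem:core}(b), these are exactly the blocks that have a reachable counterpart in every system equivalent to $G$. In the undecidability proof of~\cite{GMR}, the block whose reachability encodes halting is not essential. The essential blocks can be far fewer than the reachable ones.

\begin{example}\label{ex:small}
Let $L=L^+$ be a singleton. In $G_1$, the initial state has no atoms, and has one successor $y_A$ for each $A\subseteq AP$, where $\lambda(y_A)=A$ and $y_A$ has no successors. There are $2^k+1$ reachable blocks, while the core is $\iota\to y_{AP}$.

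The system $G_2$ has states $\{\iota\}\cup\mathbb N$, transitions $\iota\to\iota$, $\iota\to i$ and $i+1\to i$ for $i\in\mathbb N$, and one atom $p$, true only at $\iota$. All states are reachable and pairwise inequivalent. Since $\iota$ simulates all of them, the core is a single loop.
\end{example}

\subsection{Undecidability of Stopping}

View a deterministic two-counter machine as a system with one label, in $L^+$, and no atoms. Its Presburger definable sets of configurations form an effective region algebra, with decidable equality. The core is a finite path if the machine halts, and a loop otherwise. Since halting is undecidable~\cite{Minsky}, we obtain the following.

\begin{proposition}\label{prop:stop}
No algorithm stops with the correct answer on all instances of Problem~\ref{prob}.
\end{proposition}

The same argument applies to bisimilarity. As in~\cite{LY}, we therefore separate the cost of reaching the answer from the conditions under which one can stop. An algorithm \emph{converges} to $C$ within $T$ operations if it outputs $C$ within its first $T$ operations and all its later outputs are isomorphic to $C$.

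\subsection{Complexity for Linear Time Semantics}

A small equivalent system need not be easy to find, even when a bound on its size is known. To show this, we allow more than positive operations. A \emph{symbolic algorithm} may use Boolean operations, $\pre_a$, $\post_a$ and emptiness tests. It may create the region $S\cap\Sigma$ for any set $S$ of state names, and obtain the least state of a nonempty region in a fixed order on names. It has no other access to $G$, and all other computation is free.

We recall four equivalences on systems without atoms~\cite{vG}. Two systems are \emph{trace} equivalent if they have the same finite traces. They are \emph{completed trace} equivalent if, in addition, the same traces can lead to a deadlock. A \emph{possible future} is a pair consisting of a trace and the set of traces of a state reached by it. A \emph{possible world} of $G$ is a deterministic system that $G$ simulates through a relation whose pairs enable the same labels. The last two equivalences require the same possible futures and the same possible worlds, respectively.

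\begin{theorem}\label{thm:lower}
Let $\equiv$ be an equivalence that lies between possible worlds and trace equivalence, or between possible futures and completed trace equivalence. For each $h\geq1$ there is a family of finite systems over three labels, each $\equiv$-equivalent to a system with at most $3h+3$ states, with the following property. A randomized symbolic algorithm that uses at most $T$ operations returns an explicit $\equiv$-equivalent system with probability at most $(T+1)/2^h$ on some member of the family.
\end{theorem}

This covers trace, completed trace, failures, readiness, failure trace, ready trace, possible worlds and possible futures equivalence. The hard systems have a separate path for each binary word of length $h$ except one, and an operation can rule out only one candidate for the missing word. The proof is in Appendix~\ref{app:lower}.

\section{Probes for Exploring the Core}\label{sec:probes}

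Suppose that we explore $G_1$ by repeatedly picking a successor of $\iota$ that is not simulated by those already found. We may be handed all $2^k$ states $y_A$, in order of increasing $|A|$. Instead of picking a successor, we will only record conditions that some successor is known to meet, and strengthen them when we need to know more.

\begin{definition}[\textbf{Probes}]
Probes form a finite tree with root $o$. A probe $w\neq o$ has a parent, a label, and two modifiable terms $\lo(w)$ and $\hi(w)$. Probes are queried by Algorithm~\ref{alg:ask}. The call $\Spawn(v,a,\gamma)$ creates and returns a child $w$ of $v$ with label $a$. It is allowed in two cases:
\begin{itemize}
\item $a\in L^+$ and $\Ask(v,M_a\gamma)$ has returned true. Then $(\lo(w),\hi(w)):=(\bot,\gamma)$, and $w$ is deemed to have answered true to $\gamma$.
\item $a\in L^-$ and $\Ask(v,M_a\gamma)$ has returned false. Then $(\lo(w),\hi(w)):=(\gamma,\top)$, and $w$ is deemed to have answered false to $\gamma$.
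\end{itemize}
\end{definition}

\begin{algorithm}[htb]
\caption{$\Ask(w,\varphi)$}\label{alg:ask}
\lIf{$w=o$}{\Return whether $\iota\in\sem\varphi$}
let $v$ be the parent of $w$ and $a$ the label of $w$\;
$\psi:=\lo(w)\vee(\hi(w)\wedge\varphi)$\;
$b:=\Ask(v,M_a\psi)$\;
\leIf{$b$}{$\hi(w):=\psi$}{$\lo(w):=\psi$}
\Return $b$\;
\end{algorithm}

A call on a probe at depth $i$ costs $3i+1$ positive operations. The \emph{answers} of a probe include those it gives in recursive calls. A \emph{realization} in a system $F$ is a map $\rho$ from probes to reachable states of $F$ such that each answer of each probe $w$, to a term $\varphi$, is the truth value of $\varphi$ at $\rho(w)$, and $\rho(o)$ is the initial state of $F$.

\begin{lemma}[\textbf{Realization}]\label{lem:real}
After any finite sequence of calls to $\Ask$ and allowed calls to $\Spawn$ on $G$, the probes have a realization in every system equivalent to $G$.
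\end{lemma}

In particular, they have a realization in the core, if it is finite. Hence at most $N$ probes can give pairwise conflicting answers. The realization may change as more questions are asked, and it is used only in the analysis.

\begin{example}
In $G_1$, let $w=\Spawn(o,a,\top)$ and ask $w$ about the atoms $p_1,\dots,p_k$ in turn. The $i$-th question tests whether $\iota$ has a successor that satisfies $p_1\wedge\dots\wedge p_i$. All answers are true, so $w$ behaves as $y_{AP}$, the only successor retained in the core.
\end{example}

\section{An Online Minimization Algorithm}\label{sec:algo}

Algorithm~\ref{alg:main} maintains a set $\Pi$ of probes. Each probe $w$ has a \emph{level} $\ell(w)$ and terms $U_j(w)$ and $W_j(w)$ for $j\leq\ell(w)$. Informally, $U_j(w)$ describes the states that simulate $w$ up to depth $j$, and $W_j(w)$ describes the states that $w$ does \emph{not} simulate up to depth $j$. The set $E_a(v)$ holds the candidate $a$-successors of $v$, and $\Rej_a(v)$ holds the candidates that have been rejected for good.

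Within $\Lift(v)$, with $j=\ell(v)$, the symbols $\alpha_a,\beta_a,\gamma_a$ abbreviate the following terms, built from the current value of $E_a(v)$:
\begin{align*}
a\in L^+:&& \gamma_a&=\bigwedge_{w\in E_a(v)}W_j(w), & \alpha_a&=\bigwedge_{w\in E_a(v)}M_aU_j(w), & \beta_a&=M_a\gamma_a;\\
a\in L^-:&& \gamma_a&=\bigvee_{w\in E_a(v)}U_j(w), & \alpha_a&=M_a\gamma_a, & \beta_a&=\bigvee_{w\in E_a(v)}M_aW_j(w).
\end{align*}
They are defined because $v$ has minimum level. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

\begin{algorithm}[htb]
\caption{Probe-based Minimization}\label{alg:main}
\KwIn{The positive operations of a system $G$.}
$\Pi:=\varnothing$; $\Init(o)$\;
\For{{\rm round} $r=1,2,\dots$}{
  \While{{\rm some probe has level less than} $r$}{
    $\Lift(v)$, for a probe $v$ of minimum level\;
  }
  $H_r:=$ the system with states $\Pi$, initial state $o$, labeling $\lambda$, and $\post_a(v)=E_a(v)$\;
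  \textbf{output} $\red(H_r)$\;
}
\Proc{$\Init(w)$}{
  $\lambda(w):=\{p\in AP\mid\Ask(w,p)\}$\;
  $U_0(w):=\bigwedge_{p\in\lambda(w)}p$; \ $W_0(w):=\bigvee_{p\notin\lambda(w)}p$\;
  $\ell(w):=0$; \ $\Rej_a(w):=\varnothing$ for all $a$; \ $\Pi:=\Pi\cup\{w\}$\;
}
\Proc{$\Lift(v)$}{
  $j:=\ell(v)$\;
  \ForEach{$a\in L$}{
    $E_a(v):=\Pi\smallsetminus\Rej_a(v)$\;
    \eIf{$a\in L^+$}{
      \lWhile{$\neg\Ask(v,\alpha_a)$}{reject a probe whose conjunct in $\alpha_a$ is false}
      \lIf{$\Ask(v,\beta_a)$}{$\{\,\Init(\Spawn(v,a,\gamma_a))$; \textbf{return}$\,\}$}
    }{
      \lWhile{$\Ask(v,\beta_a)$}{reject a probe whose disjunct in $\beta_a$ is true}
      \lIf{$\neg\Ask(v,\alpha_a)$}{$\{\,\Init(\Spawn(v,a,\gamma_a))$; \textbf{return}$\,\}$}
    }
  }
  $U_{j+1}(v):=U_0(v)\wedge\bigwedge_{a\in L}\alpha_a$; \ $W_{j+1}(v):=W_0(v)\vee\bigvee_{a\in L}\beta_a$; \ $\ell(v):=j+1$\;
}
\end{algorithm}

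To \emph{reject} a probe is to move it from $E_a(v)$ to $\Rej_a(v)$. A false conjunct is found by bisection: ask $v$ about the conjunction of the first half, continue in that half if the answer is false, and continue in the other half otherwise. A true disjunct is found dually. Thus $\Lift(v)$ first discards the candidates that no successor of $v$ accounts for, and then looks for a successor that no candidate accounts for. It either creates a probe for such a successor, or \emph{succeeds} and raises the level of $v$.

\begin{lemma}[\textbf{Invariants}]\label{lem:inv}
Stop a run of Algorithm~\ref{alg:main} at any point outside $\Ask$, and let $\rho$ be a realization of its probes in a system equivalent to $G$. The following have held throughout the run so far.
\begin{description}
\item[\textsc{Inv$_1$}.] For every $w\in\Pi$, $j\leq\ell(w)$ and state $x$ of any system,
\[
x\models U_j(w)\iff\rho(w)\preceq_jx,\qquad x\not\models W_j(w)\iff x\preceq_j\rho(w).
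\]
\item[\textsc{Inv$_2$}.] If $w\in\Rej_a(v)$, then no $y\in\post_a(\rho(v))$ satisfies $y\simeq_{\ell(v)}\rho(w)$.
\item[\textsc{Inv$_3$}.] In round $r$, distinct probes $v,w$ satisfy $\rho(v)\not\simeq_{r-1}\rho(w)$.
\end{description}
\end{lemma}

\begin{theorem}[\textbf{Correctness and Complexity of Algorithm~\ref{alg:main}}]\label{thm:main}
Let $G$ have a finite core with $N$ states, and let $d\leq N^2-N$ be as in Section~\ref{sec:background}.
\begin{enumerate}
\item[(a)] The algorithm creates at most $N$ probes.
\item[(b)] Every round $r>d$ outputs the core of $G$.
\item[(c)] The first $r$ rounds use $O\bigl(|L|N^2(r+N\log 2N)+kN^2\bigr)$ positive operations. Their other work takes time polynomial in $N$, $r$, $|L|$ and $k$.
\end{enumerate}
Hence the algorithm converges to the core within $O(|L|N^4+kN^2)$ operations. Given $n\geq N$, it can stop after round $n^2$, having used $O(|L|N^2n^2+kN^2)$ operations.
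\end{theorem}

In the worst case, the bound is at most quadratic in the best possible one. Take $N$ states, each with its own atom, and join them in a cycle with one label. Every choice of the other $|L|N^2-N$ transitions gives a different reduced system. A deterministic algorithm using positive operations learns one bit per test, so it needs $|L|N^2-N$ tests on one of these systems.

When no bound on $N$ is known but regions can be compared, we end round $r$ with the following \emph{stopping test}, which takes $2|\Pi|$ comparisons:
\begin{equation}\label{eq:test}
\sem{U_r(w)}=\sem{U_{r-1}(w)}\quad\text{and}\quad\sem{W_r(w)}=\sem{W_{r-1}(w)}\qquad\text{for all }w\in\Pi.
\end{equation}

\begin{theorem}[\textbf{Termination of Algorithm~\ref{alg:main}}]\label{thm:stop}
Let $G$ be any system. Every round is finite, and the following hold.
\begin{enumerate}
\item[(a)] If \eqref{eq:test} holds in round $r$, then $G$ has a finite core, namely $\red(H_r)$. The sets $\sem{U_r(w)}\smallsetminus\sem{W_r(w)}$, for $w\in\Pi$, are exactly the essential blocks, and the sets $\sem{U_r(w)}$ are their principals.
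\item[(b)] If $\preceq_t$ and $\preceq$ agree on all pairs of states of $G$ with at least one reachable component, then \eqref{eq:test} holds in round $t+1$.
\item[(c)] The hypothesis of (b) holds with $t=|\Psim|^2$ if $\Psim$ is finite. For $L^-=\varnothing$, it also holds if Algorithm~1 or~2 of~\cite{GMR}, with initial state $\iota$ and initial preorder $\preceq_0$, has a run that terminates after $t$ refinement steps.
\end{enumerate}
\end{theorem}

So when $\Psim$ is finite and the region operations are effective, the essential blocks are computable, although the reachable blocks are not. The stopping test can also succeed where those two algorithms diverge.

\begin{example}
On $G_2$ we get $U_0(o)=p$, $U_1(o)=p\wedge M_ap$, $W_0(o)=\bot$ and $W_1(o)=\bot\vee M_a\bot$. The test succeeds in round~1. On the other hand, for every $t$ the reachable states $t+1$ and $t$ satisfy $t+1\preceq_tt$ and $t+1\not\preceq t$. By Theorem~\ref{thm:stop}(c), Algorithms~1 and~2 of~\cite{GMR} have no terminating run.
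\end{example}

\subsection{Algorithms for Other Branching Time Semantics}

Consider systems without atoms, and ordinary simulations between them. A simulation is \emph{completed} if related states are both deadlocked or both not, and \emph{ready} if they enable the same labels. The \emph{nested} simulation preorders~\cite{GV} start from the universal relation $\sqsubseteq_0$, and $\sqsubseteq_{i+1}$ is the greatest simulation contained in the converse of $\sqsubseteq_i$. All of these, and bisimilarity, can be encoded with atoms and labels in $L^-$.

\begin{theorem}\label{thm:spectrum}
Let $\equiv$ be completed, ready or $m$-nested simulation equivalence ($m\geq1$), or bisimilarity. Given $n$ and a system $G$ that is $\equiv$-equivalent to one with at most $n$ states, a symbolic algorithm computes an $\equiv$-equivalent system with the fewest states. Its number of operations and its other work are polynomial in $n$, $|L|$ and, in the nested case, $m$.
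\end{theorem}

The case of bisimilarity is known, with a better bound~\cite{LY}. We include it to complete the comparison with Theorem~\ref{thm:lower}.

\section{Conclusion and Future Work}

We proved that a finite simulation core can be reached with a number of region operations polynomial in its size. The obstacle found in~\cite{GMR} concerns reachable blocks that minimization discards, and probes avoid these blocks altogether. For online minimization, the line between polynomial and exponential cost separates the simulation-based semantics from the trace-based ones.

The following questions remain open.
\begin{itemize}
\item What is the exact number of positive operations? For fixed $L$ and $k\leq N$, our worst-case bounds are $\Omega(N^2)$ and $O(N^4)$.
\item For which classes of systems do the regions built by the algorithm stay small enough to give polynomial running time?
\item Do probes give similar bounds for stuttering simulation, with an until operator on regions?
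\end{itemize}

\appendix

\section{Complexity Proof}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The labels are $0$, $1$ and $c$. Let $G$ have an initial state $\iota$ and, for each $u\in\{0,1\}^h$, the transitions
\[
\iota\xrightarrow{c}(u,0)\xrightarrow{u_1}(u,1)\xrightarrow{u_2}\cdots\xrightarrow{u_h}(u,h).
\]
For $z\in\{0,1\}^h$, obtain $G_z$ by deleting the states $(z,i)$ for all $i$.

\emph{A small equivalent system.} Form a quotient $F_z$ of $G_z$ as follows. Merge all states $(u,h)$. For $i<h$, identify $(u,i)$ with the triple $(i,u_{i+1},\delta)$, where the bit $\delta$ says whether $u_1\cdots u_{i+1}\neq z_1\cdots z_{i+1}$. There are at most three triples for each $i$, so $F_z$ has at most $3h+2$ states. Along any path of $F_z$ from $\iota$, the bit $\delta$ records whether the letters in the triples visited so far have deviated from $z$. Every triple has a successor, and every triple with $i=h-1$ has $\delta$ true. Hence the maximal paths of $F_z$, like those of $G_z$, spell exactly the words $cu$ with $u\in\{0,1\}^h\smallsetminus\{z\}$.

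In both systems each state enables at most one label. A possible world is therefore a single path that spells one of these words, and each such path is a possible world. So $G_z$ and $F_z$ are possible worlds equivalent. Different words $z$ give different trace sets. In the first case of the theorem, we use the family $(G_z)_z$.

For the second case, add to $G$, $G_z$ and $F_z$ a state $s$ with loops labeled $0$ and $1$. Add transitions labeled $0$ and $1$ to $s$ from every state at a position $i<h$. These states and $s$ now have the trace set $\{0,1\}^*$. The possible futures of both $G_z$ and $F_z$ are
\[
(\varepsilon,\{\varepsilon\}\cup c\{0,1\}^*),\qquad (cu,\{0,1\}^*)\text{ for }u\in\{0,1\}^*,\qquad (cu,\{\varepsilon\})\text{ for }u\in\{0,1\}^h\smallsetminus\{z\}.
\]
Different words $z$ give different completed traces. In either case, $G_z\equiv F_z$, and the systems $G_z$ are pairwise inequivalent.

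\emph{The adversary.} Run a deterministic algorithm on $G$ for at most $T$ operations. We mark at most one word per operation, and maintain the following property for every unmarked $z$: the run on $G_z$ has received the same answers, and its regions are those of the run on $G$ restricted to the states of $G_z$.

Constant regions and Boolean operations commute with restriction. For $\pre_a(X)$, every state of $G_z$ except $\iota$ has the same successors as in $G$. If $\iota\in\pre_a(X)$, we mark the word of one $a$-successor of $\iota$ in $X$. For $\post_a(X)$, every state of $G_z$ except $s$ has the same predecessors as in $G$. If $s\in\post_a(X)$, we choose an $a$-predecessor of $s$ in $X$ and mark its word, if it has one. When a nonempty region is tested or its least state is requested, we mark the word of that least state, if it has one. The property is preserved in each case.

All unmarked words thus give the same run, whose output is correct for at most one of them. So the algorithm succeeds on at most $T+1$ of the $2^h$ inputs. For a randomized algorithm, apply this to each outcome of its random choices and take the average.
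\end{proof}

\section{Properties of Cores}

For a preorder $\sqsubseteq$, let $\sqsubseteq^a$ be $\sqsubseteq$ if $a\in L^+$, and its converse if $a\in L^-$. Two sets of states are \emph{$\sqsubseteq^a$-cofinal} if every element of either set is $\sqsubseteq^a$-below some element of the other.

\begin{lemma}\label{lem:cofinal}
Let $\sqsubseteq$ be a preorder on the states of $F$ that is also a simulation. Let $\rho$ map the states of $H$ to those of $F$, preserving $\lambda$. Suppose that $\rho(\post_a(v))$ and $\post_a(\rho(v))$ are $\sqsubseteq^a$-cofinal for all $v$ and $a$. Then $\{(v,x)\mid\rho(v)\sqsubseteq x\}$ and $\{(x,v)\mid x\sqsubseteq\rho(v)\}$ are simulations. In particular, $v\simeq\rho(v)$ for all $v$.
\end{lemma}

\begin{proof}
The condition on atoms is clear. Below, $w$, $y$ and $x'$ denote $a$-successors of $v$, $\rho(v)$ and $x$, respectively.

Let $\rho(v)\sqsubseteq x$. For $a\in L^+$ and a given $w$, cofinality gives $y$ and then the simulation property gives $x'$, with $\rho(w)\sqsubseteq y\sqsubseteq x'$. For $a\in L^-$ and a given $x'$, the simulation property gives $y$ and then cofinality gives $w$, with the same inequalities.

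Let $x\sqsubseteq\rho(v)$. In the same way we obtain $x'\sqsubseteq y\sqsubseteq\rho(w)$, starting from $x'$ if $a\in L^+$ and from $w$ if $a\in L^-$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
(a) Compute $\preceq$ on $F$ by iterating $\Phi$. Take the blocks as states, with the block of the initial state as initial, and choose a representative $\rho(v)$ in each block $v$. Give $v$ the atoms of $\rho(v)$. Its $a$-successors are the blocks of the $\preceq^a$-maximal elements of $\post_a(\rho(v))$. As $F$ is finite, Lemma~\ref{lem:cofinal} applies and gives $v\simeq\rho(v)$. Hence distinct states are inequivalent and distinct $a$-successors are incomparable. Let $\red(F)$ be the reachable part. The bounds on its size follow from the construction.

(b) Suppose that $c$ is a state of $C$, $c\simeq x$ and $c'\in\post_a(c)$. There are $x'\in\post_a(x)$ and $c''\in\post_a(c)$ with $c'\preceq^ax'\preceq^ac''$. Since $C$ is reduced, $c'=c''$, so $c'\simeq x'$. The claim follows by induction along paths from the initial state.

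(c) By (b), $\simeq$ is a bijection between the two state sets. It preserves atoms and initial states, and by the argument for (b) it preserves transitions in both directions.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $F$ be equivalent to $G$. For $w\neq o$, let the \emph{gap} of $w$ be the set of states of $F$ that satisfy $\hi(w)$ and do not satisfy $\lo(w)$. If $w$ answers true to $\varphi$, the update of $\hi(w)$ restricts the gap to its states that satisfy $\varphi$. If it answers false, the update of $\lo(w)$ restricts the gap to its states that do not satisfy $\varphi$. The initial gap agrees with the answer deemed given at creation. Hence every state in the final gap agrees with all the answers of $w$.

We define $\rho$ from the root downwards. Let $\rho(o)$ be the initial state of $F$. By~\eqref{eq:preserve} it satisfies the same terms as $\iota$, so it agrees with the answers of $o$. Suppose that $\rho(v)$ agrees with the answers of $v$, and let $w$ be a child of $v$ with label $a$. For the final values of the terms,
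\[
\rho(v)\models M_a\hi(w)\qquad\text{and}\qquad\rho(v)\not\models M_a\lo(w).
\]
Indeed, either $v$ has answered true to $M_a\hi(w)$, or $a\in L^-$ and $\hi(w)=\top$, in which case that term holds everywhere. Likewise, either $v$ has answered false to $M_a\lo(w)$, or $a\in L^+$ and $\lo(w)=\bot$, in which case that term holds nowhere.

If $a\in L^+$, some $a$-successor of $\rho(v)$ satisfies $\hi(w)$ and none satisfies $\lo(w)$. If $a\in L^-$, all satisfy $\hi(w)$ and some does not satisfy $\lo(w)$. In both cases some $a$-successor lies in the gap of $w$, and we take it as $\rho(w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
We argue by induction along the run, with $\rho$ fixed. All answers of a probe $v$ are truth values at $\rho(v)$. In particular, bisection always starts from a nonempty list, and finds a conjunct that is false at $\rho(v)$, or a disjunct that is true there.

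\emph{(i) Initialization.} The call $\Init(w)$ computes $\lambda(w)=\lambda(\rho(w))$. This gives \textsc{Inv$_1$} for $w$ at level $0$.

\emph{(ii) Rejection.} Suppose that $\Lift(v)$ rejects $w$ at level $j$. If $a\in L^+$, then $\rho(v)\not\models M_aU_j(w)$. If $a\in L^-$, then $\rho(v)\models M_aW_j(w)$. By \textsc{Inv$_1$}, in both cases no $y\in\post_a(\rho(v))$ satisfies $\rho(w)\preceq_j^ay$. This gives \textsc{Inv$_2$}, which persists when $\ell(v)$ grows because the relations $\simeq_j$ decrease.

\emph{(iii) Creation.} Suppose that $\Lift(v)$ creates $w'$ at level $j$, with label $a$, in round $r$. Then $j\leq r-1$. By the answer of $w'$ to $\gamma_a$ and \textsc{Inv$_1$}, we have $\rho(w')\not\preceq_j^a\rho(w)$ for all $w\in E_a(v)$. For the realizations built in Lemma~\ref{lem:real}, $\rho(w')$ is an $a$-successor of $\rho(v)$, so \textsc{Inv$_2$} gives $\rho(w')\not\simeq_j\rho(w)$ for all $w\in\Rej_a(v)$. These two sets contain all earlier probes, so \textsc{Inv$_3$} is preserved.

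This step uses that $\rho$ sends each child with label $a$ to an $a$-successor of the image of its parent. Accordingly, \textsc{Inv$_3$} is claimed only for realizations with this property. The proof of Lemma~\ref{lem:real} provides one in every equivalent system, and all realizations below are of this kind.

\emph{(iv) Success.} Suppose that $\Lift(v)$ succeeds at level $j$. Then $\rho(v)\models\alpha_a$ and $\rho(v)\not\models\beta_a$ for every $a$. By \textsc{Inv$_1$} at level $j$, this says exactly that
\begin{equation}\label{eq:cofinal}
\rho(E_a(v))\ \text{ and }\ \post_a(\rho(v))\ \text{ are $\preceq_j^a$-cofinal, for every }a\in L.
\end{equation}
Let $\hat v$ be a new state with atoms $\lambda(v)$ and with $a$-successors $\rho(E_a(v))$. By~\eqref{eq:cofinal}, $\hat v\simeq_{j+1}\rho(v)$. Again by \textsc{Inv$_1$} at level $j$, $x\models\alpha_a$ is the clause for $a$ in the definition of $\hat v\preceq_{j+1}x$, and $x\not\models\beta_a$ is the clause for $a$ in the definition of $x\preceq_{j+1}\hat v$. The terms $U_0(v)$ and $W_0(v)$ supply the clauses on atoms. Therefore $x\models U_{j+1}(v)$ iff $\hat v\preceq_{j+1}x$, and $x\not\models W_{j+1}(v)$ iff $x\preceq_{j+1}\hat v$. This is \textsc{Inv$_1$} for $v$ at level $j+1$.
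\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C$ be the core.

(a) At any point, Lemma~\ref{lem:real} gives a realization in $C$. It is injective by \textsc{Inv$_3$}.

(b) Take a realization $\rho$ in $C$ at the end of round $r$. For each probe $v$, the last call $\Lift(v)$ succeeded at level $r-1$, and the sets $E_a(v)$ have not changed since. So \eqref{eq:cofinal} holds for all $v$ with $j=r-1\geq d$. On $C$ we have ${\preceq_j}={\preceq}$, so Lemma~\ref{lem:cofinal} shows that $H_r$ is equivalent to $C$. By Lemma~\ref{lem:core}, $\red(H_r)$ is isomorphic to $C$.

(c) By (a), each call to $\Ask$ costs $O(N)$ operations. The calls to $\Init$ thus cost $O(kN^2+N)$ in total.

In the first $r$ rounds, at most $Nr$ calls to $\Lift$ succeed, since each raises a level, and fewer than $N$ create a probe. Apart from rejections, a call uses, for each label, $O(N)$ operations to build terms and two calls to $\Ask$. This amounts to $O(|L|N^2r)$ operations.

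Each triple $(v,a,w)$ is rejected at most once. A rejection, together with the repeated loop test, uses $O(N)$ operations to build terms and $O(\log 2N)$ calls to $\Ask$. This amounts to $O(|L|N^3\log 2N)$ operations. The remaining work is bookkeeping and $r$ computations of $\red$ on systems with at most $N$ states.

The final claims follow from $d+1\leq N^2\leq n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
We use realizations $\rho$ in $G$ itself. By \textsc{Inv$_3$}, the number of probes in round $r$ is at most the finite number of $\simeq_{r-1}$-classes. Each call to $\Lift$ creates a probe or raises a level, so the round is finite.

(a) Consider the relations between $H_r$ and $G$ given by
\[
R=\{(w,x)\mid x\in\sem{U_{r-1}(w)}\},\qquad R'=\{(x,w)\mid x\in\Sigma\smallsetminus\sem{W_{r-1}(w)}\}.
\]
By the construction of the terms, $x\in\sem{U_r(w)}$ iff $(w,x)\in\Phi(R)$, and $x\notin\sem{W_r(w)}$ iff $(x,w)\in\Phi(R')$. So \eqref{eq:test} makes $R$ and $R'$ simulations. By \textsc{Inv$_1$} they contain $(w,\rho(w))$ and $(\rho(w),w)$, respectively, whence $w\simeq\rho(w)$. Taking $w=o$ shows that $H_r$ is equivalent to $G$, so $\red(H_r)$ is the core.

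If $x\in\sem{U_r(w)}$, then $\rho(w)\simeq w\preceq x$. Conversely, $\rho(w)\preceq x$ implies $x\in\sem{U_r(w)}$ by \textsc{Inv$_1$}. Hence $\sem{U_r(w)}$ is the principal of $\rho(w)$. In the same way, $x\notin\sem{W_r(w)}$ iff $x\preceq\rho(w)$, so the difference of the two regions is the block of $\rho(w)$. Each of the $N$ states of the core is equivalent to a state of $H_r$, by Lemma~\ref{lem:core}(b), and $|\Pi|\leq N$ by Theorem~\ref{thm:main}(a). So these blocks are exactly the essential ones.

(b) Each $\rho(w)$ is reachable, and ${\preceq}\subseteq{\preceq_{t+1}}\subseteq{\preceq_t}$. The claim follows from \textsc{Inv$_1$}.

(c) On $G$, each $\preceq_j$ is a preorder containing $\preceq$, hence a union of products of blocks. If $\Psim$ is finite, the sequence becomes constant within $|\Psim|^2$ steps. Its final value is a simulation, and so equals $\preceq$.

For the second claim, we use the following properties of Algorithms~1 and~2 of~\cite{GMR}, which can be read from their code. They maintain a set $\sigma$ of states and a relation $R$, initially $\preceq_0$. A refinement step replaces $R(x)$ by $R(x)\cap\pre_a(R(x'))$, where $x'\in\post_a(x)$, for one or for many states $x$. At termination:
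\begin{itemize}
\item[(T1)] every $R(x)$ that contains $\iota$ or a successor of a state in $\sigma$ meets $\sigma$;
\item[(T2)] if $R(x)$ meets $\sigma$ and $x'\in\post_a(x)$, then $R(x)\subseteq\pre_a(R(x'))$.
\end{itemize}
By induction on $t$, we have ${\preceq_t}\subseteq R$ after $t$ refinement steps. In particular $R$ is reflexive. Let $D=\{x\mid R(x)\cap\sigma\neq\varnothing\}$ at termination. By (T1), $\iota\in D$. If $x\in D$ and $x'\in\post_a(x)$, then $R(x')$ meets $\post_a(\sigma)$ by (T2), so $x'\in D$ by (T1). Thus $D$ contains all reachable states, and by (T2) the relation $R\cap(D\times\Sigma)$ is a simulation. So $x\preceq_ty$ implies $x\preceq y$ whenever $x\in D$.

Finally, let $x\preceq_ty$ with $y$ reachable. Then $y\in D$, so $y\preceq s$ for some $s\in\sigma$. It follows that $x\preceq_ts$, hence $s\in R(x)$ and $x\in D$. Therefore $x\preceq y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
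In each case we give an encoding $G\mapsto G^\sharp$ such that $G\equiv F$ iff $G^\sharp\simeq F^\sharp$. Let $F$ have the fewest states among the systems with $F\equiv G$. Theorem~\ref{thm:main} computes the core of $G^\sharp$, which is isomorphic to $\red(F^\sharp)$. It suffices to extract from it a system $K\equiv F$ with no more states than $F$.

\emph{Ready and completed simulation.} For ready simulation, add for each $a$ an atom with region $\Sigma\smallsetminus\pre_a(\Sigma)$. For completed simulation, add a single atom for the intersection of these regions. A state of $\red(F^\sharp)$ enables the same labels as its representative. Hence $\red(F^\sharp)=K^\sharp$, where $K$ is obtained by erasing the atoms.

\emph{Bisimilarity.} Replace each label by one copy in $L^+$ and one in $L^-$, as in~\cite{Aceto}. On encoded systems $\preceq$ is bisimilarity. This is symmetric, so all successors are maximal, and the two copies of a label have the same transitions in $\red(F^\sharp)$. Again $\red(F^\sharp)=K^\sharp$.

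\emph{Nested simulation.} Let $G^\sharp$ have states $\Sigma\times\{1,\dots,m\}$ and initial state $(\iota,m)$. Layer $i$ has its own atom, and a copy of the transitions of $G$ with its own labels. These labels are in $L^+$ if $m-i$ is even, and in $L^-$ otherwise. One more label in $L^+$ leads from $(x,i)$ to $(x,i-1)$ for $i>1$. A region of $G^\sharp$ is an $m$-tuple of regions of $G$, so each positive operation costs $O(m)$ operations on $G$. The system $F^\sharp$ has at most $mn$ states.

States in different layers are incomparable. By induction on $i$, the preorder $\preceq$ on layer $i$ is $\sqsubseteq_i$ if $m-i$ is even, and its converse otherwise. Indeed, the downward label imposes containment in the preorder of layer $i-1$. The labels of layer $i$ require the relation, or its converse when $m-i$ is odd, to be an ordinary simulation.

Let $K$ be layer $m$ of $\red(F^\sharp)$, with the original labels, and let $\rho$ map its states to their representatives in $F$. By the construction of $\red$, Lemma~\ref{lem:cofinal} applies with $\sqsubseteq_m$ and $L^-=\varnothing$. Hence
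\[
R=\{(v,x)\mid\rho(v)\sqsubseteq_mx\}\quad\text{and}\quad R'=\{(x,v)\mid x\sqsubseteq_m\rho(v)\}
\]
are ordinary simulations. The preorders $\sqsubseteq_i$ decrease, by induction on $i$, and $\sqsubseteq_{i+1}$ is contained in the converse of $\sqsubseteq_i$. So $\sqsubseteq_m$ is contained in the kernel $\equiv_i$ of $\sqsubseteq_i$ for every $i<m$.

We show by induction on $i\leq m$ that $v\equiv_i\rho(v)$ for all $v$. This is trivial for $i=0$. If it holds for some $i<m$, then $R$ and $R'$ are simulations contained in $\equiv_i$, and hence in $\sqsubseteq_{i+1}$. They contain $(v,\rho(v))$ and $(\rho(v),v)$, respectively, so $v\equiv_{i+1}\rho(v)$. Taking $i=m$ gives $K\equiv F$.
\end{proof}

\end{document}
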